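# The Cost of Approaching the Small-Gain Bound on the Instability Margin

Claude

*Autonomous unpublished manuscript*

### – a sine law for order and unstable poles –

**Abstract**—Let $g$ be an unstable, strictly proper, single-input-single-output rational system without imaginary-axis poles. No perturbation with peak gain below $1/\|g\|_{L_\infty}$ stabilizes $g$. Hara, Kao, Khong, Iwasaki and Hori gave phase change rate conditions for this bound to be exact over stable perturbations. We determine asymptotically how closely it can be approached by perturbations of order $N$ with up to $k$ unstable poles. Either the bound is already exact at the order of $g$, or it is exact for no finite $k$. In the second case the relative gap is asymptotic to $\big(\Lambda/(N\sin(\pi k/N))\big)^{2q}$ as $k,N\to\infty$ with $k\le N/2$, and raising $k$ above $N/2$ does not change the leading term. Here $2q$ is the order of the flattest global peak of the gain, and $\Lambda>0$ is given by a finite-dimensional Pick problem. When all global peaks are nondegenerate, the first case occurs exactly when a Hermitian phase change rate matrix has as many nonnegative eigenvalues as $g$ has unstable poles. We also show that the known upper bound on the gap for magnetic levitation can be improved by at most a factor $\pi^2/4$ in the limit of fast electrical dynamics.

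**Index Terms**—instability margin, phase change rate, strong stabilization, controller order, analytic interpolation

## I. Introduction

The instability margin of a feedback system is the size of the smallest perturbation that stabilizes it. It serves as a measure of robustness for oscillators, and it is also the least gain that a stabilizing controller must have. For a single-input-single-output system $g$, the infimal $\mathcal H_\infty$-norm of a stable stabilizing perturbation is called the robust instability radius (RIR) $\rho_*(g)$. A small-gain argument gives [2]
$$\rho_*(g)\ge 1/\|g\|_{L_\infty}.\tag{1}$$

Hara, Kao, Khong, Iwasaki and Hori [1] related equality in (1) to the phase change rate (PCR) $\theta_g'$ at a unique peak frequency $\omega_p\ge0$. Put $\mu_g=0$ if $\omega_p=0$, and $\mu_g=|\sin\theta_g(\omega_p)|/\omega_p$ otherwise. They showed that equality requires $\theta_g'(\omega_p)\ge\mu_g$. The strict inequality suffices if $g$ has one unstable pole and $\omega_p=0$, or two unstable poles and $\omega_p>0$. The method has since been applied to practical models [3], discrete-time systems [4] and networks [5], [6], again with stable perturbations. Two questions about its limits arise.

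*(i) The role of stability of the perturbation.* The PCR condition appears because the phase of a stable function cannot increase at its gain peak. An unstable all-pass function has increasing phase, and the bound (1) remains valid for unstable perturbations in the $\mathcal L_\infty$-norm. One might therefore expect a few unstable poles to remove the obstruction. However, each of them requires one more encirclement in the Nyquist criterion.

*(ii) The size of the gap.* Failure of the PCR condition shows that (1) is strict. It does not show how much of the gap can be closed by a perturbation of given complexity.

Let $\rho_{k,N}(g)$ be the infimal gain of a stabilizing perturbation with order at most $N$ and at most $k$ unstable poles. Our first contribution applies to every strictly proper unstable rational $g$ without imaginary-axis poles. We define a constant $\Lambda\ge0$. If $\Lambda=0$, the small-gain bound is exact at the order of $g$. If $\Lambda>0$, then
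$$\rho_{k,N}(g)\|g\|_{L_\infty}-1\sim\left(\frac{\Lambda}{N\sin\big(\pi\min\{k/N,1/2\}\big)}\right)^{2q}\qquad(k,N\to\infty),\tag{2}$$
where $q=1$ for nondegenerate peaks. The proof consists of a lower bound for all perturbations and a matching construction.

Our second contribution is a test for $\Lambda=0$ when the peaks are nondegenerate, with any number of peaks and unstable poles. It shows that the PCR conditions of [1] remain necessary under any fixed allowance of unstable poles, with one exception. In that exception, a single unstable pole suffices and the threshold becomes $-\mu_g$. We also decide the second-order case left open in [1, Example 1], and give a quantitative lower bound for the magnetic levitation model of [1], [3].

Several of our tools are classical. The substitution in Section III is a chain-scattering map of the kind used in broadband matching [7], here with a determinant that changes sign on the imaginary axis. The inequality in Section V interpolates between Bode's phase formula [8] and a Bernstein–Walsh type growth estimate. The Chebyshev construction was suggested by optimal imaginary-axis stability polynomials [9]. The PCR matrix is a boundary Pick matrix, and its analysis follows indefinite boundary interpolation [10]. To our knowledge, the law (2) and the dichotomy behind it are new.

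Section II contains definitions and interpolation facts, and Section III characterizes the stabilizing perturbations of bounded gain. Section IV states the main results. Section V treats the extremal problem on which they rest, and Section VI gives the application. The main proofs are in Section VII, followed by concluding comments in Section VIII.

**Notation:** ORHP and CRHP denote the open and closed right half planes. $\mathcal{RL}_\infty$ is the set of real rational functions bounded on $j\mathbb R$, and $\mathcal{RH}_\infty$ is its stable subset. We write $f^\sim(s)=f(-s)$, $A_f(\omega)=\ln|f(j\omega)|$ and $\theta_f(\omega)=\angle f(j\omega)$. A function is *real* if $f(\bar s)=\overline{f(s)}$. The congruence $F\equiv f \pmod\phi$ means that $F-f$ vanishes at the roots of the polynomial $\phi$. Roots and poles are always counted with multiplicity.

## II. Instability Radius with Bounded Complexity: Definition and Preliminary Results

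Let $\mathcal G$ be the set of strictly proper $g\in\mathcal{RL}_\infty$ with at least one ORHP pole. Write $g=b/a$ with coprime real polynomials, let $d=\deg a$, and let $n$ be the number of ORHP poles. We do not assume the parity interlacing property.

A perturbation $\delta=y/x\in\mathcal{RL}_\infty$, written in lowest terms, has order $\deg x$. It *stabilizes* $g$, internally and in positive feedback, if $ax-by$ is Hurwitz.

**Definition 1.** For an integer $k\ge0$ and $N\in\{0,1,\dots,\infty\}$, let
$$\rho_{k,N}(g)=\inf\{\|\delta\|_{L_\infty}:\ \delta\text{ stabilizes }g,\text{ has order}\le N,\text{ and has at most }k\text{ ORHP poles}\}.\tag{3}$$

Thus $\rho_{0,\infty}=\rho_*$, while $\rho_{N,N}$ restricts only the order. By scaling, **we assume from now on that $\|g\|_{L_\infty}=1$.**

Suppose that $x$ has $k$ ORHP roots and none on $j\mathbb R$, and that $|y|\le|x|$ on $j\mathbb R$. Then
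$$ax-\lambda by\ \text{ has exactly } n+k \text{ ORHP roots for } 0\le\lambda<1,\tag{4}$$
because its degree is constant and it has no root on the axis. Hence every stabilizing $\delta$ has norm greater than one, and $\rho_{k,N}\ge1$. For equality, it is enough to move all closed-loop poles out of the ORHP.

**Lemma 1.** *Let $x\ne0$ and $y$ be real polynomials with $|y|\le|x|$ on $j\mathbb R$. If $x$ has at most $k$ ORHP roots and $ax-by$ has none, then $\rho_{k,N}(g)=1$ for $N\ge\max\{d,\deg x\}$.*

*Proof.* See Appendix A. ∎

Let $\phi$ be a monic polynomial with all its roots in the ORHP. For $f$ analytic in the ORHP, define the submultiplicative seminorm
$$\|f\|_\phi=\min\{\|F\|_{H_\infty}:F\in\mathcal H_\infty,\ F\equiv f \pmod\phi\}.\tag{5}$$
By Nevanlinna–Pick theory [11], [12], the minimizer is unique and is a constant multiple of a Blaschke product of degree at most $\deg\phi$. Uniqueness makes it real when $f$ and $\phi$ are real. If $\phi$ has simple roots $z_i$, then $\|f\|_\phi\le1$ if and only if the Pick matrix $\big[(1-\overline{f(z_i)}f(z_l))/(\bar z_i+z_l)\big]$ is positive semidefinite. For $\phi=1$ the seminorm is zero.

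**Lemma 2.**

*(a) If $f_\epsilon\to f$ locally uniformly in the ORHP, and $\phi_\epsilon\to\phi$ with fixed degree, then $\|f_\epsilon\|_{\phi_\epsilon}\to\|f\|_\phi$.*

*(b) Let $f$ be real rational without CRHP poles, let $\phi$ be real, and let $\|f\|_\phi<1$. Suppose $|f|=1$ on a finite, nonempty, conjugate-symmetric set $\Gamma\subset j\mathbb R$. Then there is an all-pass $B\in\mathcal{RH}_\infty$ of unit gain and order at most $2(\deg\phi+|\Gamma|)$ such that $B\equiv f\pmod\phi$ and $B=f$ on $\Gamma$.*

*Proof.* See Appendix B. ∎

## III. Characterization of Stabilizing Perturbations of Bounded Gain

### A. A change of variables

Choose real polynomials $e_1,e_2$ with $ae_1+be_2=1$. For $\rho\ge1$ put
$$\Phi_\rho=aa^\sim-\rho^2bb^\sim,\qquad w_\rho=\rho e_1b^\sim+\rho^{-1}e_2a^\sim.\tag{6}$$
Direct calculation gives
$$aw_\rho-\rho b^\sim=\rho^{-1}e_2\Phi_\rho,\qquad \rho bw_\rho-a^\sim=-e_1\Phi_\rho.\tag{7}$$
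Modulo $\Phi_\rho$, the polynomial $w_\rho$ does not depend on the choice of $e_1,e_2$.

For $\rho>1$, let $\Phi_\rho^+$ be the monic factor of $\Phi_\rho$ formed from its CRHP roots, and define the band
$$J=\{\omega\in\mathbb R:\rho|g(j\omega)|>1\}=\{\omega\in\mathbb R:\Phi_\rho(j\omega)<0\}.$$
We call $W\in\mathcal{RH}_\infty$ a *$J$-amplifier* if $|W(j\omega)|\ge1$ on $J$ and $|W(j\omega)|\le1$ off $J$. Its *phase lag* is $\Theta(W)=-\int_J\theta_W'(\omega)\,d\omega$.

**Proposition 1.** *Let $\rho>1$.*

*(I) Suppose $\delta$ stabilizes $g$, has order $N$ and exactly $k$ ORHP poles, and satisfies $\|\delta\|_{L_\infty}\le\rho$. Then*
$$W=\frac{\rho^2b^\sim-a^\sim\delta}{\rho(a-b\delta)}\tag{8}$$
*is a $J$-amplifier of order at most $N+d$, and*
$$W\equiv w_\rho\pmod{\Phi_\rho^+},\tag{9}$$
$$\Theta(W)=2\pi(n+k)+\int_J\theta_{ab}'(\omega)\,d\omega.\tag{10}$$

*(II) Every $J$-amplifier of order $D$ satisfying (9) has the form (8) for a stabilizing $\delta$ of norm at most $\rho$ and order at most $D+d$.*

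*Proof.* See Appendix C. ∎

By (10), the unstable poles of $\delta$ are counted by the integral of the PCR of $W$ over the band.

### B. The band near the peak frequencies

Let $\omega_1,\dots,\omega_r$ be all real solutions of $|g(j\omega)|=1$, including the negative ones. We call them the *peaks*. Define integers $q_i\ge1$ and numbers $c_i>0$ by
$$|g(j\omega)|=1-\big(c_i(\omega-\omega_i)\big)^{2q_i}+O(|\omega-\omega_i|^{2q_i+1}).\tag{11}$$
A peak is *nondegenerate* if $q_i=1$. Put $q=\max_iq_i$ and $\nu=\sum_iq_i$.

From now on, $\phi$ is the monic factor of $\Phi_1$ formed from its ORHP roots. The even polynomial $\Phi_1$ has degree $2d$ and has $2\nu$ roots on the axis, so $\deg\phi=d-\nu$.

**Lemma 3.** *Let $\rho=1+\epsilon$ with $\epsilon\downarrow0$.*

*(a) The band $J$ consists of $r$ intervals $J_i=(\gamma_i-\eta_i,\gamma_i+\eta_i)$, where $\eta_i\sim\epsilon^{1/(2q_i)}/c_i$ and $\gamma_i=\omega_i+o(\eta_i)$. Their endpoints give all the imaginary roots of $\Phi_\rho$, and these roots are simple. Uniformly for $|t|\le1$,*
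$$\epsilon^{-1}\big(\rho^2|g(j\gamma_i+j\eta_it)|^2-1\big)\to2(1-t^{2q_i}).\tag{12}$$

*(b) The ORHP roots of $\Phi_\rho$ consist of the roots of a real monic polynomial $\phi_\rho\to\phi$ and a set $Z$ of simple roots. The set $Z$ is made up of $q_i-1$ points $j\gamma_i+\eta_i(\zeta+o(1))$ for each $i$, with distinct constants $\zeta$ in the ORHP.*

*Proof.* See Appendix D. ∎

## IV. Main Results

### A. The sine law

Let $\mathcal M$ be the cone of vectors $m\in[0,\infty)^r$ such that $m_i=0$ when $q_i<q$, and $m_i=m_l$ when $\omega_i=-\omega_l$. Define
$$E_m(s)=\exp\Big(-\sum_i\frac{m_i}{s-j\omega_i}\Big),\qquad 
\Lambda=\min\Big\{\sum_ic_im_i:\ m\in\mathcal M,\ \|w_1E_m\|_\phi\le1\Big\}.\tag{13}$$

Each $E_m$ has $\mathcal H_\infty$-norm one. If $m\ne0$, then $\|E_m\|_\phi<1$, since otherwise the irrational function $E_m$ would be the minimizer in (5). By submultiplicativity, the constraint in (13) is feasible, and it becomes strict when any nonzero element of $\mathcal M$ is added to a feasible $m$. The minimum is attained by Lemma 2(a). In particular, $\Lambda=0$ if and only if $\|w_1\|_\phi\le1$.

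When the only peaks are $\pm\omega_p$, the cone $\mathcal M$ is a ray, and $\Lambda$ can be computed by bisection.

For $k,N\ge1$ put
$$\sigma(k,N)=N\sin\big(\pi\min\{k/N,1/2\}\big),\qquad\sigma(k,\infty)=\pi k.\tag{14}$$

**Theorem 1.** *Let $g\in\mathcal G$ with $\|g\|_{L_\infty}=1$.*

*(I) If $\Lambda=0$, then $\nu\ge n$, and $\rho_{k,N}(g)=1$ for all $k\ge\nu-n$ and $N\ge d$.*

*(II) If $\Lambda>0$, then $\rho_{k,\infty}(g)>1$ for every finite $k$. As $\min\{k,N\}\to\infty$, with $N=\infty$ allowed,*
$$\rho_{k,N}(g)-1=(1+o(1))\left(\frac{\Lambda}{\sigma(k,N)}\right)^{2q}.\tag{15}$$

*Proof.* See Section VII-A. ∎

The idea is as follows. When $\Lambda>0$ and $\rho$ is close to one, no function of norm at most one satisfies (9). The amplifier $W$ must obtain the missing magnitude from a band whose width is of order $\epsilon^{1/(2q)}$. This requires high order and a large phase lag, and (10) converts the lag into unstable poles.

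**Remark 1.** Let $\Lambda>0$, and consider stabilization with gain at most $1+\epsilon$. By (15), the least possible order is asymptotic to $\Lambda\epsilon^{-1/(2q)}$. The least possible number of unstable poles is asymptotic to $\Lambda\epsilon^{-1/(2q)}/\pi$. Their ratio tends to $\pi$ for every such system. The two minima cannot be attained together, even asymptotically, because $k\sim N/\pi$ gives only $\sigma\sim N\sin1$.

### B. Conditions for an exact small-gain bound

Put $g_i=g(j\omega_i)$. The *PCR matrix* is the $r\times r$ Hermitian matrix with entries
$$\Pi_{ii}=\theta_g'(\omega_i),\qquad\Pi_{il}=\frac{g_i\bar g_l-1}{j(\omega_i-\omega_l)}\quad(i\ne l).\tag{16}$$

**Theorem 2.** *Let $g\in\mathcal G$ have unit norm and only nondegenerate peaks. Then $\Pi$ has at most $n$ nonnegative eigenvalues, and $\Lambda=0$ if and only if it has exactly $n$.*

*Proof.* See Section VII-B. ∎

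For a single peak at zero, $\Pi=\theta_g'(0)$. For peaks at $\pm\omega_p\ne0$, the eigenvalues of $\Pi$ are $\theta_g'(\omega_p)\pm\mu_g$. Theorems 1 and 2 therefore give the following.

**Corollary 1.** *Let $g\in\mathcal G$ have unit norm, attained only at $\pm\omega_p$, and let the peak be nondegenerate.*

*(a) Suppose $\omega_p=0$ and $n=1$, or $\omega_p>0$ and $n=2$. If $\theta_g'(\omega_p)\ge\mu_g$, then $\rho_*(g)=1$.*

*(b) If $\omega_p>0$, $n=1$ and $\theta_g'(\omega_p)\ge-\mu_g$, then $\rho_{1,\infty}(g)=1$.*

*(c) In every other case $\Lambda>0$, and $\rho_{k,\infty}(g)-1\sim\Lambda^2/(\pi k)^2$ as $k\to\infty$.*

**Remark 2.** Part (a) includes equality in the PCR condition, which [1] leaves undecided in general. In case (b), $\rho_*(g)\ge1/|g(0)|>1$ by [1, Lemma 1], so the unstable pole is needed. For instance, $g=2s/(s^2-1)$ has no stable stabilizer. Yet $\delta=(1+s)/(1-s)$ has unit gain and gives the characteristic polynomial $-(s+1)(s^2+1)$, so Lemma 1 applies.

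**Example 1.** Let $g=|a_0|/(s^2+a_1s+a_0)\in\mathcal G$ with $2a_0<a_1^2$, and put $z=\sqrt{a_1^2-2a_0}$. Then $\Phi_1=s^2(s^2-z^2)$. The only peak is at zero, with $q=1$ and $c_1=z/(\sqrt2|a_0|)$. By (7), $|w_1(z)|=|z-a_1|/|z+a_1|$. Hence
$$\Lambda=\frac{z^2}{\sqrt2\,|a_0|}\max\Big\{0,\ \ln\Big|\frac{z-a_1}{z+a_1}\Big|\Big\},$$
which is positive exactly when $a_1<0$. If instead $2a_0=a_1^2$ and $a_1<0$, then $\phi=1$ and $\nu=n=2$, so $\rho_*(g)=1$.

The case left open in [1, Example 1] is $a_1<0$, $0<2a_0\le a_1^2$. In that case the small-gain bound is therefore exact only when $2a_0=a_1^2$.

For $g=1/(s-1)^2$ we obtain $\Lambda=\sqrt2\ln(3+2\sqrt2)$. The leading terms of $\rho_{k,\infty}-1$ and $\rho_{N,N}-1$ are about $0.630/k^2$ and $6.21/N^2$.

## V. Supremum of Gain Area over Band Amplifiers

Let $J$ be a finite union of intervals $J_i=(\gamma_i-\eta_i,\gamma_i+\eta_i)$ at mutual distance at least $\Delta>0$. For a $J$-amplifier $W$, define the *gain areas* $m_i(W)$ and the function $E_W$ by
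$$m_i(W)=\frac1\pi\int_{J_i}A_W(\omega)\,d\omega,\qquad E_W(s)=\exp\Big(-\frac1\pi\int_J\frac{A_W(\omega)}{s-j\omega}\,d\omega\Big).$$
Since $A_W\le0$ off $J$, the Poisson inequality for $\ln|W|$ gives
$$\|WE_W\|_{H_\infty}\le1.\tag{17}$$
The gain areas thus limit the values that $W$ can interpolate. In place of the pointwise PCR maximization of [1], we are led to maximize gain area subject to bounds on order and phase lag.

**Theorem 3.** *For every $J$-amplifier $W$ of order at most $D$ and every $\beta\in[0,\pi/2)$,*
$$\sum_i\Big(\frac1{\eta_i}-\sum_{l\ne i}\frac{\eta_l}{\Delta^2}\Big)m_i(W)\ \le\ \frac{\Theta(W)}2\cos\beta+D(\sin\beta-\beta\cos\beta).\tag{18}$$

For one interval and $D\ge1$, optimizing over $\beta$ gives
$$m_1(W)\le\eta_1D\,\sin\min\{\Theta(W)/(2D),\ \pi/2\}.$$
The next result shows that (18) is asymptotically attained on the bands of Lemma 3.

**Proposition 2.** *Fix $\beta\in(0,\pi/2)$ and $m\in\mathcal M\setminus\{0\}$. Let $J$ and $Z$ be as in Lemma 3, and put $\ell_*=\epsilon^{-1/(2q)}\sum_ic_im_i/\sin\beta$. For small $\epsilon$ there is a $J$-amplifier $W_o$ without CRHP zeros such that, as $\epsilon\downarrow0$:*

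*(a) its order is at most $(1+o(1))\ell_*$, and $\Theta(W_o)=(2\beta+o(1))\ell_*$;*

*(b) $m_i(W_o)\to m_i$, and $1/W_o\to E_m$ locally uniformly in the ORHP;*

*(c) $|W_o|\to\infty$ at the points of $Z$.*

Theorem 3 and Proposition 2 are proved in Sections VII-C and VII-D, independently of Theorems 1 and 2.

## VI. Application to Magnetic Levitation

For the model $g(s)=k_0/((p^2-s^2)(\tau s+1))$ with $k_0,p,\tau>0$, it is known [1], [3] that
$$1<\rho_*(g)\|g\|_{L_\infty}\le1+p^2\tau^2.$$
Because Theorem 3 is not asymptotic, it also gives lower bounds for fixed $k$, including $k=0$.

**Proposition 3.** *For this model, as $p\tau\to0$, uniformly in $k\ge0$,*
$$\rho_{k,\infty}(g)\|g\|_{L_\infty}\ge1+\Big(\frac4{\pi^2}-o(1)\Big)\frac{p^2\tau^2}{(k+1)^2}.$$

In particular, the term $p^2\tau^2$ in the known upper bound cannot be replaced by $Cp^2\tau^2$ with $C<4/\pi^2$.

*Proof.* Scale frequency and gain so that $p=k_0=1$. Then $a=(1-s^2)(1+\tau s)$, $b=1$ and $n=1$. Let $\delta$ be stabilizing with at most $k$ ORHP poles, and put $\rho=\|\delta\|_{L_\infty}>1$. We may assume $\rho\le1+\tau^2$.

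The band is $J=(-\eta,\eta)$ with $\eta^2\le\rho-1\le\tau^2$. Let $W$ be given by (8), and let $m$ be its gain area. Since $\theta_{ab}(\omega)=\arctan\tau\omega$, (10) and (18) with $\beta=0$ give
$$m\le\eta\,\big(\pi(k+1)+\tau^2\big).\tag{19}$$

The polynomial $\Phi_\rho=(1-s^2)^2(1-\tau^2s^2)-\rho^2$ has positive roots $z_1\to\sqrt2$ and $z_2\sim1/\tau$. By (7) and (9), $W(z_i)^2=(1-\tau z_i)/(1+\tau z_i)$. Hence $F=WE_W$ satisfies
$$F(z_2)\to0,\qquad-\ln|F(z_1)|\le(1+o(1))\tau z_1+m/z_1.$$
On the other hand, (17) and the Schwarz–Pick lemma give
$$-\ln|F(z_1)|\ge2\,\frac{1-|F(z_1)|}{1+|F(z_1)|}\ge\frac{2z_1}{z_2}\cdot\frac{1-|F(z_2)|}{1+|F(z_2)|}=(2-o(1))\tau z_1.$$
Thus $m\ge(2-o(1))\tau$, with an error independent of $k$ and $\delta$. Combining this with (19) and $\rho-1\ge\eta^2$ proves the claim. ∎

## VII. Proofs of Main Results

### A. Proof of Theorem 1

*Statement (I).* Since $\|w_1\|_\phi\le1$, the minimizer in (5) is a real function $v/u$ of norm at most one, with $u$ Hurwitz and $\deg v\le\deg u\le\deg\phi$. By (7),
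$$x=(a^\sim u-bv)/\phi,\qquad y=(b^\sim u-av)/\phi\tag{20}$$
are polynomials. Moreover, $x\ne0$ and $\deg x\le d$.

The polynomial $ax-by=\Phi_1u/\phi$ has no ORHP root. On the axis,
$$|\phi|^2(|x|^2-|y|^2)=\Phi_1(|u|^2-|v|^2)\ge0.$$

For $0\le\lambda<1$, the polynomial $a^\sim u-\lambda bv$ has constant degree and no imaginary root, so it has $d-n$ ORHP roots. At $\lambda=1$ it has at most that many, and $d-\nu$ of them are the roots of $\phi$. Hence $\nu\ge n$, and $x$ has at most $\nu-n$ ORHP roots. Lemma 1 completes this part.

*Statement (II), lower bound.* Write $\sigma=\sigma(k,N)$, and note that $\sigma\ge\min\{2k,N\}\to\infty$. Suppose that $\rho_{k,N}-1<\epsilon:=(\Lambda'/\sigma)^{2q}$ along a sequence, for a fixed $\Lambda'>0$. We show that $\Lambda'\ge\Lambda$.

Choose admissible stabilizing perturbations of norm at most $\rho=1+\epsilon$, and let $W$ be given by (8). By Proposition 1, $W$ has order at most $N+d$ and $\Theta(W)\le2\pi k+O(1)$. For finite $N$,
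$$\inf_{0\le\beta<\pi/2}\big[\pi k\cos\beta+N(\sin\beta-\beta\cos\beta)\big]=\sigma,$$
since the bracket has derivative $(N\beta-\pi k)\sin\beta$. For $N=\infty$ we use $\beta=0$, which removes the order from (18). In both cases Theorem 3 and Lemma 3 give
$$(1-o(1))\sum_i\frac{m_i(W)}{\eta_i}\le\sigma+O(1).$$

Multiply this by $\epsilon^{1/(2q)}=\Lambda'/\sigma$. The ratio $\epsilon^{1/(2q)}/\eta_i$ tends to $c_i$ if $q_i=q$, and to infinity otherwise. Also, $A_W$ is even. Along a subsequence, the gain areas therefore converge to some $m\in\mathcal M$ with $\sum c_im_i\le\Lambda'$. Since $J_i$ shrinks to $\omega_i$, we have $E_W\to E_m$ locally uniformly.

By (9) and (17), $\|w_\rho E_W\|_{\phi_\rho}\le1$. Lemma 2(a) yields $\|w_1E_m\|_\phi\le1$, and hence $\Lambda\le\Lambda'$.

*Statement (II), upper bound.* Fix $\Lambda'>\Lambda$. By the discussion after (13), there is a nonzero $m\in\mathcal M$ with
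$$\|w_1E_m\|_\phi<1,\qquad\Lambda'':=\sum c_im_i<\Lambda'.$$
Fix $\beta\in(0,\pi/2)$, let $\rho=1+\epsilon$, and take $W_o$ from Proposition 2. Put $f=w_\rho/W_o$. Then $f\to w_1E_m$ locally uniformly, and $f\to0$ at the points of $Z$.

We first interpolate $f$ at all ORHP roots of $\Phi_\rho$. Let $B_Z=\prod_{z\in Z}(s-z)/(s+\bar z)$, and let $B_z$ be this product with the factor for $z$ omitted. By Lemma 3(b), $B_Z\to1$ locally uniformly, and $|B_z(z)|$ is bounded away from zero. Thus
$$F_1=\sum_{z\in Z}f(z)\frac{B_z}{B_z(z)}$$
agrees with $f$ on $Z$, and its norm tends to zero.

Let $F_2$ be the minimal interpolant of $(f-F_1)/B_Z$ modulo $\phi_\rho$. By Lemma 2(a), $\|F_2\|_{H_\infty}\to\|w_1E_m\|_\phi<1$. So $F_1+B_ZF_2$ interpolates $f$ at all ORHP roots of $\Phi_\rho$, and has norm less than one for small $\epsilon$.

At the $2r$ simple imaginary roots of $\Phi_\rho$, we have $|w_\rho|=1$ by (7), and $|W_o|=1$. Lemma 2(b) now gives an all-pass $B\in\mathcal{RH}_\infty$ of bounded order with $B\equiv f\pmod{\Phi_\rho^+}$. Then $W=W_oB$ is a $J$-amplifier satisfying (9), and $\Theta(B)=O(1)$. By Propositions 1 and 2, there is a stabilizing $\delta$ of norm at most $1+\epsilon$ whose order $N_\delta$ and number of ORHP poles $k_\delta$ satisfy
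$$N_\delta\le\Big(\frac{\Lambda''}{\sin\beta}+o(1)\Big)\epsilon^{-1/(2q)},\qquad k_\delta=\Big(\frac{\Lambda''\beta}{\pi\sin\beta}+o(1)\Big)\epsilon^{-1/(2q)}.\tag{21}$$

It suffices to treat sequences $(k,N)$ along which $\pi\min\{k/N,1/2\}$ has a limit $\beta_0\in[0,\pi/2]$. Take $\epsilon=(\Lambda'/\sigma)^{2q}$. By (14) and (21),
$$\limsup\frac{N_\delta}N\le\frac{\Lambda''}{\Lambda'}\cdot\frac{\sin\beta_0}{\sin\beta},\qquad\limsup\frac{k_\delta}k\le\frac{\Lambda''}{\Lambda'}\cdot\frac{\beta}{\sin\beta}\cdot\frac{\sin\beta_0}{\beta_0},$$
where $\sin\beta_0/\beta_0$ is read as one at $\beta_0=0$. Both bounds are less than one when $\beta$ is close enough to $\beta_0$. Hence $\rho_{k,N}\le1+\epsilon$ eventually.

This proves (15). Finally, $\rho_{k,\infty}$ is nonincreasing in $k$ and exceeds one for large $k$, so it exceeds one for all $k$. ∎

### B. Proof of Theorem 2

We begin with a local root count. Let $L$ be the product of a unit-norm system with a nondegenerate peak at $\omega_i$ and a perturbation of norm at most one. Suppose $L(j\omega_i)=1$. Then
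$$\log L(s)=\theta_L'(\omega_i)(s-j\omega_i)+c\,(s-j\omega_i)^2+\cdots,\qquad\Re c>0.$$
Consider the nearby solutions of $\log L(s)=-\ln\lambda$ as $\lambda\uparrow1$. If $\theta_L'(\omega_i)\ne0$, there is one, and it lies in the ORHP exactly when $\theta_L'(\omega_i)>0$. If $\theta_L'(\omega_i)=0$, there are two, namely $j\omega_i\pm(1+o(1))\sqrt{-\ln\lambda/c}$, and exactly one lies in the ORHP. Thus:

(R) The number of ORHP roots of $1-\lambda L$ that tend to $j\omega_i$ is one if $\theta_L'(\omega_i)\ge0$, and zero otherwise.

*The eigenvalue bound and sufficiency.* Let $\Pi$ have $\kappa$ negative eigenvalues. For small $t>0$, the matrix $P=\Pi+tI$ is nonsingular and has $\kappa$ negative eigenvalues. Put $\xi=P^{-1}\mathbf 1$, where $\mathbf 1$ is the vector of ones. Each $\xi_i$ is a rational function of $t$ asymptotic to $1/t$ at infinity. Hence all $\xi_i$ are nonzero for sufficiently small $t>0$.

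Let $\Omega=\operatorname{diag}(j\omega_i)$ and $\mathbf g=(g_i)$. By (16),
$$P\Omega+\Omega^*P=\mathbf 1\mathbf 1^*-\mathbf g\mathbf g^*.\tag{22}$$
Define
$$\zeta(s)=(sI-\Omega)^{-1}\xi,\qquad X=1+\mathbf 1^*\zeta,\qquad Y=\mathbf g^*\zeta,\qquad\delta_0=Y/X.$$
The scalar functions $X$ and $Y$ are real, because the permutation $\omega_i\mapsto-\omega_i$ conjugates $P$, $\xi$ and $\mathbf g$. On the axis, (22) and $s\zeta=\Omega\zeta+\xi$ give
$$0=(s+\bar s)\zeta^*P\zeta=|X|^2-|Y|^2-1.$$
Hence $\|\delta_0\|_{L_\infty}\le1$. Comparing residues gives $\delta_0(j\omega_i)=\bar g_i$, and
$$\frac{\delta_0'(j\omega_i)}{\delta_0(j\omega_i)}=\frac{\sum_{l\ne i}P_{il}\xi_l-1}{\xi_i}=-P_{ii}.$$
Thus $\theta_{\delta_0}'(\omega_i)=-\theta_g'(\omega_i)-t$.

The denominator $x=X\prod_i(s-j\omega_i)$ is the characteristic polynomial of $M=\Omega-\xi\mathbf 1^*$. The pair $(\mathbf 1^*,M)$ is observable because $(\mathbf 1^*,\Omega)$ is, and
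$$PM+M^*P=-\mathbf 1\mathbf 1^*-\mathbf g\mathbf g^*.$$
The inertia theorem [13] states that if $PM+M^*P=-C^*C$ with $P$ Hermitian and $(C,M)$ observable, then $M$ has no imaginary eigenvalues and has as many ORHP eigenvalues as $P$ has negative ones. So $x$ has $\kappa$ ORHP roots and none on the axis.

Fix $f_0\in\mathcal{RH}_\infty$ with $f_0(j\omega_i)=0$ and $f_0'(j\omega_i)=1$ for all $i$, and put $\hat g=(1+2tf_0)g$. For small $t$, the factor $1+2tf_0$ has a stable inverse, and
$$\ln|1+2tf_0(j\omega)|=O\big(t\min\{1,\min_i|\omega-\omega_i|^2\}\big).$$
Hence $\hat g$ has $n$ ORHP poles, unit norm and the same nondegenerate peaks as $g$.

The loop $L=\hat g\delta_0$ satisfies $L(j\omega_i)=1$ and $\theta_L'(\omega_i)=t>0$ for all $i$. By (4) and (R), its characteristic polynomial has at most $n+\kappa-r$ ORHP roots. Therefore $r-\kappa\le n$, which is the eigenvalue bound.

If $r-\kappa=n$, Lemma 1 gives $\rho_{\kappa,\infty}(\hat g)=1$. Moving the factor $1+2tf_0$ into the perturbation gives $\rho_{\kappa,\infty}(g)\le1+O(t)$. Letting $t\downarrow0$ and applying Theorem 1(II), we obtain $\Lambda=0$.

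*Necessity.* Let $\Lambda=0$. Take $\delta_0=y/x$ from (20), reduced to lowest terms. Let $k$ be its number of ORHP poles, and put $L=g\delta_0$. As $\lambda\uparrow1$, all $n+k$ roots in (4) tend to points of the axis where $L=1$, and such points are peaks. By (R), the set
$$\mathcal I=\{i:L(j\omega_i)=1,\ \theta_L'(\omega_i)\ge0\}$$
has $n+k$ elements.

Write $\delta_0=F/B$, where $B$ is a Blaschke product of degree $k$ and $\|F\|_{H_\infty}\le1$. At the points $t+j\omega_i$, $i\in\mathcal I$, the Pick matrix of $\delta_0$ is congruent to the Pick matrix of $F$ minus that of $B$. The first is positive semidefinite, and the second has rank at most $k$. So the Pick matrix of $\delta_0$ has at most $k$ negative eigenvalues, as does its limit $P_0$ for $t\downarrow0$.

Since $\delta_0(j\omega_i)=\bar g_i$ on $\mathcal I$, the off-diagonal entries of $P_0$ are $\Pi_{il}$. Its diagonal entries are $-\theta_{\delta_0}'(\omega_i)$, by the Cauchy–Riemann equations. The principal submatrix of $\Pi$ on $\mathcal I$ is therefore
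$$P_0+\operatorname{diag}(\theta_L'(\omega_i))\succeq P_0.$$
It has at least $n$ nonnegative eigenvalues. By interlacing, so does $\Pi$. ∎

### C. Proof of Theorem 3

Put $h=\sin\beta$. For $\Im z>0$ let
$$H(z)=1-\frac{z\sqrt{z^2-h^2}}{z^2-1},$$
where the square root is asymptotic to $z$ at infinity. Let $K(t)=\Re H(t+j0)$. Then $K=1$ for $|t|\le h$, and $K=1+|t|\sqrt{t^2-h^2}/(1-t^2)$ otherwise. Consequently
$$K(t)\ge1\quad(|t|<1),\qquad-\frac1{t^2-1}\le K(t)\le0\quad(|t|>1).\tag{23}$$

Define
$$\psi(t)=\int_{|t|}^h\frac{u\sqrt{h^2-u^2}}{1-u^2}\,du\quad(|t|\le h),\qquad\psi(t)=0\quad(|t|>h).$$
The substitution $v=\sqrt{h^2-u^2}$ shows that $0\le\psi\le\psi(0)=\sin\beta-\beta\cos\beta$. Let $\Psi$ be the Poisson extension of $\psi$ to the upper half plane, and let $\alpha(\zeta)$ be the angle subtended by $[-1,1]$ at $\zeta$. We claim that, with principal values at $\pm1$,
$$\int K(t)\,dt=0,\qquad-\frac1\pi\int K(t)\ln|t-\zeta|\,dt=\frac{\cos\beta}2\alpha(\zeta)+\Psi(\zeta)\tag{24}$$
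for $\Im\zeta>0$. By continuity, (24) then also holds for real $\zeta$ with $|\zeta|>1$.

To prove the claim, put $H_0(z)=H(z)-\cos\beta/(1-z^2)$. This function is continuous on the closed upper half plane and is $O(z^{-2})$ at infinity. So $K_0=\Re H_0$ has integral zero on the real line, and
$$H_0(z)=\frac1{\pi j}\int\frac{K_0(t)}{t-z}\,dt.$$
It follows that $\frac1{\pi j}\int K_0(t)\log(z-t)\,dt$ is the primitive of $-H_0$ that vanishes at infinity. Its imaginary part is bounded and harmonic, with boundary values $\int_t^\infty\Im H_0=\psi(t)$. Hence
$$-\frac1\pi\int K_0(t)\ln|t-\zeta|\,dt=\Psi(\zeta).$$
For the remaining term, the principal value of $\int dt/(1-t^2)$ is zero. Integrating $\log(t-\bar\zeta)/(1-t^2)$ around the upper half plane, with indentations at $\pm1$, gives
$$\int\frac{\ln|t-\zeta|}{1-t^2}\,dt=-\frac\pi2\alpha(\zeta).$$
This proves (24).

Now put $K_J(\omega)=\sum_i\eta_i^{-1}K((\omega-\gamma_i)/\eta_i)$. Let $\alpha_J(\zeta)$ and $\Psi_J(\zeta)$ be the sums over $i$ of $\alpha$ and $\Psi$ evaluated at $(\zeta-\gamma_i)/\eta_i$. The translated copies of $\psi$ have disjoint supports, so $0\le\Psi_J\le\psi(0)$.

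For $s\in\mathbb C$ write $\hat s=\Im s+j|\Re s|$. In terms of the poles $p$ and zeros $z$ of $W$,
$$A_W(\omega)=\text{const}+\sum_z\ln|\omega-\hat z|-\sum_p\ln|\omega-\hat p|.$$
The function $W$ has no zeros on the closure of $jJ$, so (24) applies and gives
$$\frac1\pi\int K_JA_W\,d\omega=\frac{\cos\beta}2\Big(\sum_p\alpha_J(\hat p)-\sum_z\alpha_J(\hat z)\Big)+\sum_p\Psi_J(\hat p)-\sum_z\Psi_J(\hat z).\tag{25}$$
The integral converges absolutely, because $A_W$ is smooth near the endpoints of $J$ and vanishes there.

Each pole contributes $\alpha_J(\hat p)$ to $\Theta(W)$, and each zero contributes at least $-\alpha_J(\hat z)$. So the right side of (25) is at most the right side of (18).

Off $J$, both $K_J$ and $A_W$ are nonpositive. On $J_i$ we have $A_W\ge0$, and (23) gives $K_J\ge1/\eta_i-\sum_{l\ne i}\eta_l/\Delta^2$. So the left side of (25) is at least the left side of (18). ∎

### D. Proof of Proposition 2

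Put $h=\sin\beta$, $t_i=(\omega-\gamma_i)/\eta_i$ and
$$\ell_i=\big\lceil m_i/(h\eta_i)+\ln^2\epsilon\big\rceil.$$
Then $h\eta_i\ell_i\to m_i$ and $\sum_i\ell_i\sim\ell_*$. With $T_\ell$ the Chebyshev polynomial of degree $\ell$, define
$$R(\omega)=\epsilon\,\frac{\rho^2|g(j\omega)|^2-1}{1+\omega^2},\qquad Q(\omega)=1+R(\omega)\sum_iT_{\ell_i}\Big(\frac h{\sqrt{t_i^2+\epsilon}}\Big)^2.$$
The function $Q$ is even and rational, with $Q(\infty)=1$. Its denominator has degree at most $2(\sum\ell_i+d+1)$.

The $i$th summand is at most one outside the *core* $C_i=\{|t_i|<h\}\subset J_i$. Thus $Q\ge1$ on $J$, and $1-r\epsilon\le Q\le1$ off $J$. Let $W_o\in\mathcal{RH}_\infty$ be the minimum-phase spectral factor of $Q$ with $W_o(\infty)=1$. It is a $J$-amplifier of the required order. With $A=\frac12\ln Q$,
$$\log W_o(s)=\frac1\pi\int\frac{A(\omega)}{s-j\omega}\,d\omega.\tag{26}$$

Outside the cores, $|A|\le r|R|$ for small $\epsilon$. On $C_i$, (12) gives $c\epsilon^2\le R\le1$ for some constant $c>0$. For $u\ge1$ we have
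$$\tfrac12e^{\ell\operatorname{arccosh}u}\le T_\ell(u)\le e^{\ell\operatorname{arccosh}u}.$$
Since $\ell_i/|\ln\epsilon|\to\infty$, it follows that
$$A(\gamma_i+\eta_it)/\ell_i\to\operatorname{arccosh}(h/|t|)\qquad(0<|t|<h).\tag{27}$$
The left side is nonnegative and is bounded by the right side plus a constant. So (27) also holds in $L^1(-h,h)$. Differentiation with respect to $h$ verifies that
$$\frac1\pi\int_{-h}^h\operatorname{arccosh}\frac h{|t|}\,dt=h,\qquad\frac1\pi\int_{-h}^h\frac{\operatorname{arccosh}(h/|t|)}{1-t^2}\,dt=\beta.\tag{28}$$

By (27) and (28), $\frac1\pi\int_{C_i}A\to m_i$. The integral of $|A|$ outside the cores is $O(\epsilon)$. Together with (26), this proves (b).

At a point of $Z$ near $j\omega_i$, the Poisson kernel on $C_i$ is at least a constant multiple of $1/\eta_i$. The real part of (26) is therefore at least $c'\ell_i-O(\epsilon)$ with $c'>0$. This proves (c).

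At an endpoint $\omega_e$ of $J$, (26) gives
$$\theta_{W_o}(\omega_e)=\frac1\pi\int\frac{A(\omega)}{\omega-\omega_e}\,d\omega.$$
Consider the lag $\theta_{W_o}(\gamma_i-\eta_i)-\theta_{W_o}(\gamma_i+\eta_i)$. The core $C_i$ contributes
$$\frac2\pi\int_{-h}^h\frac{A(\gamma_i+\eta_it)}{1-t^2}\,dt=(2\beta+o(1))\ell_i.$$
The other cores contribute $O(1)$. The rest contributes $O(\epsilon)$, since $|R(\omega)|\le C\epsilon|\omega-\omega_e|/(1+\omega^2)$ with a constant $C$. Summing over $i$ proves (a). ∎

## VIII. Conclusion

For $g\in\mathcal G$, the small-gain bound on the instability margin is either exact at the order of $g$, or inexact for every fixed number of unstable poles in the perturbation. In the second case, (15) gives the leading term of the gap jointly in the order and the number of unstable poles. For nondegenerate peaks, the inertia of the PCR matrix decides between the two cases. The law is asymptotic for a fixed system, and does not give the value of $\rho_{k,N}$ for small $k$ and $N$. Multivariable and structured perturbations are not treated here.

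## Appendix

### A. Proof of Lemma 1

It suffices to take $N=\max\{d,\deg x\}$. Cancel the common factors of $x$ and $y$. Then $x$ has no imaginary root, and $\deg y\le\deg x$. Multiply both polynomials by a power of $s+1$ so that $\deg x=N$, and put $\chi=ax-by$.

Since $a$ and $b$ are coprime and $N\ge d$, the linear map $(x,y)\mapsto ax-by$ takes the pairs of degree at most $N$ onto the polynomials of degree at most $N+d$. Hence $\chi(s+t)=ax_t-by_t$, with $(x_t,y_t)\to(x,y)$ as $t\downarrow0$.

This polynomial is Hurwitz. For small $t$, the perturbation $y_t/x_t$ has at most $k$ ORHP poles, and it converges to $y/x$ in $\mathcal L_\infty$. ∎

### B. Proof of Lemma 2

(a) By Hermite's contour formula, the remainder of an analytic function modulo a polynomial depends continuously on both. Montel's theorem, applied to the minimizers, therefore gives $\liminf\|f_\epsilon\|_{\phi_\epsilon}\ge\|f\|_\phi$.

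Conversely, let $F$ be the minimizer for $(f,\phi)$, and put $D=\deg\phi$. The remainder $p_\epsilon$ of $(s+1)^D(f_\epsilon-F)$ modulo $\phi_\epsilon$ tends to zero. The function $F+p_\epsilon/(s+1)^D$ interpolates $f_\epsilon$, which gives the reverse inequality.

(b) Take an interpolant of norm less than one, and apply one step of the Schur algorithm [12] at each root of $\phi$. Replace the last iterate by a Blaschke product $B_0$ and reverse the steps. The result is a Blaschke product $B\equiv f\pmod\phi$ of degree $\deg\phi+\deg B_0$.

At each point of $\Gamma$, the reversed steps act as a bijection of the unit circle. By [14], arbitrary unimodular values at $|\Gamma|$ distinct boundary points are taken by a Blaschke product of degree less than $|\Gamma|$. We can therefore choose $B_0$ so that $B=f$ on $\Gamma$.

If $B$ is constant, it is real by the symmetry of the data. Otherwise $X=(1+B)/(1-B)$ has positive real part in the ORHP and is imaginary on the axis. The same holds for $X_1(s)=\frac12\big(X(s)+\overline{X(\bar s)}\big)$. This averaging preserves the symmetric interpolation conditions. That includes the points where $f=1$, since $X$ has poles with positive residues there. Thus $(X_1-1)/(X_1+1)$ is a real solution of at most twice the degree of $B$. ∎

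### C. Proof of Proposition 1

(I) Write $\delta=\rho y/x$ in lowest terms, and put
$$u=ax-\rho by,\qquad v=\rho b^\sim x-a^\sim y.$$
Then $W=v/u$, where $u$ is Hurwitz of degree $N+d\ge\deg v$. On the axis, $|u|^2-|v|^2=\Phi_\rho(|x|^2-|y|^2)$, so $W$ is a $J$-amplifier. By (7), $w_\rho u-v=\Phi_\rho(\rho^{-1}e_2x+e_1y)$, which proves (9).

Let $S=ax/u=1/(1-g\delta)$ and $V=\rho bW/a^\sim$. From $\Phi_\rho x=a^\sim u-\rho bv$ we obtain, on the axis,
$$V-1=(\rho^2|g|^2-1)S.$$
So $V=1$ at the endpoints of $J$. On $J$ we have $|V|=\rho|g||W|>1$, and therefore
$$\Re\frac SV=\frac{\Re(1-1/V)}{\rho^2|g|^2-1}>0.$$
Off $J$ we have $|g\delta|\le1$, so $\Re S>0$.

Let $\tilde V$ equal $V$ on $J$ and one elsewhere. Then $S/\tilde V$ is continuous, has positive real part, and tends to one at $\pm j\infty$. Hence $S$ and $\tilde V$ have the same total phase change along the axis.

The function $S$ is stable and biproper, with $n+k$ ORHP zeros and no imaginary zeros. Its total phase change is $-2\pi(n+k)$. That of $\tilde V$ is $\int_J(\theta_W'+\theta_{ab}')\,d\omega$. This proves (10).

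(II) Write $W=v/u$ with $u$ Hurwitz of degree $D$. By (7) and (9),
$$x=(a^\sim u-\rho bv)/\Phi_\rho^+,\qquad y=(\rho b^\sim u-av)/\Phi_\rho^+$$
are real polynomials, with $x\ne0$ and $\deg x\le D+d$. On the axis,
$$|\Phi_\rho^+|^2(|x|^2-|y|^2)=\Phi_\rho(|u|^2-|v|^2)\ge0,$$
so $\delta=\rho y/x$ has norm at most $\rho$. Finally, $ax-\rho by=(\Phi_\rho/\Phi_\rho^+)u$ is Hurwitz, and $\rho b^\sim x-a^\sim y=(\Phi_\rho/\Phi_\rho^+)v$. Thus $\delta$ stabilizes $g$ and satisfies (8). ∎

### D. Proof of Lemma 3

Since $\Phi_\rho=\Phi_1-(\rho^2-1)bb^\sim$, the expansion (11) gives
$$\epsilon^{-1}\Phi_\rho\big(j\omega_i+jt\,\epsilon^{1/(2q_i)}/c_i\big)\to2|a(j\omega_i)|^2(t^{2q_i}-1)$$
locally uniformly in $t\in\mathbb C$. By Hurwitz's theorem, the $2q_i$ roots near $j\omega_i$ are simple, and their $t$-coordinates tend to the roots of unity of order $2q_i$.

The left side is real for real $t$, so the two roots near $t=\pm1$ are real. They give the endpoints of $J_i$. Of the other roots, $q_i-1$ correspond to points of the ORHP. The same limit gives (12). All remaining roots of $\Phi_\rho$ tend to the roots of $\phi$ and $\phi^\sim$. ∎

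## References

[1] S. Hara, C.-Y. Kao, S. Z. Khong, T. Iwasaki, and Y. Hori, "Exact instability margin analysis and minimum-norm strong stabilization – phase change rate maximization," *IEEE Trans. Autom. Control*, vol. 69, 2024; arXiv:2202.09500.

[2] S. Hara, T. Iwasaki, and Y. Hori, "Instability margin analysis for parametrized LTI systems with application to repressilator," *Automatica*, vol. 136, 2022.

[3] C.-Y. Kao, S. Hara, Y. Hori, T. Iwasaki, and S. Z. Khong, "On phase change rate maximization with practical applications," in *Proc. IFAC World Congress*, 2023.

[4] C.-Y. Kao, S. Z. Khong, S. Hara, and Y.-J. Lin, "Exact instability radius of discrete-time LTI systems," arXiv:2407.02802, 2024.

[5] S. Hara, Y. Hori, T. Iwasaki, C.-Y. Kao, and S. Z. Khong, "Exact robust instability analysis for networked dynamical systems with biological application," arXiv:2608.18553, 2026.

[6] S. Hara, Y. Hori, T. Iwasaki, C.-Y. Kao, and S. Z. Khong, "Robust instability radius for networked dynamical systems: Upper and lower bounds," arXiv:2608.18561, 2026.

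[7] D. C. Youla, "A new theory of broad-band matching," *IEEE Trans. Circuit Theory*, vol. 11, 1964.

[8] H. W. Bode, *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.

[9] I. P. E. Kinnmark and W. G. Gray, "One step integration methods with maximum stability regions," *Math. Comput. Simulation*, vol. 26, 1984.

[10] J. A. Ball, I. Gohberg, and L. Rodman, *Interpolation of Rational Matrix Functions*. Birkhäuser, 1990.

[11] D. Sarason, "Generalized interpolation in $H^\infty$," *Trans. Amer. Math. Soc.*, vol. 127, 1967.

[12] J. B. Garnett, *Bounded Analytic Functions*. Academic Press, 1981.

[13] C.-T. Chen, "A generalization of the inertia theorem," *SIAM J. Appl. Math.*, vol. 25, 1973.

[14] W. B. Jones and S. Ruscheweyh, "Blaschke product interpolation and its application to the design of digital filters," *Constr. Approx.*, vol. 3, 1987.
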